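# Nonlinear Settling of the Output in the Mean Field Theory of Trained Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear theory predicts that the output of a sigmoidal network trained to hold a fixed point settles on a time scale that stays finite at the edge of chaos. We ask whether this survives a pulse that is small but not infinitesimal. We prove that it does not, for Gaussian reservoirs with a smooth nonlinearity and a least squares readout, in the limit of infinitely many neurons. With one target, an odd sigmoid and no bias, the output error at the edge decays as $1/t$, between asymptotic bounds that do not depend on the size of the pulse. Just below the edge, its time constant is half the diverging internal one. For any finite number of targets, an explicit quadratic polynomial gives one sufficient condition for stability at the edge and one for instability. In the second case arbitrarily small pulses drive the state a fixed distance away, although the linearized response decays. This occurs for every odd sigmoid when a suitable constant bias is added to the feedback.

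---

A recurrent neural network that holds a value in memory must return to it after a disturbance. Rivkind and Barak [1] analyzed this return for reservoirs [2,3] trained to have $M$ fixed points. They found that the linearized output obeys an ODE of order $M$, decoupled from the spectral bulk. For a sigmoid and one target, the output time constant $\tau_{out}$ then stays finite at the edge of chaos [4], where the internal time constant $\tau_{net}$ diverges.

Later work extended the spectral calculation to correlated low-rank connectivity [5], located spurious fixed points in an approximate theory [6], and applied dynamical mean field theory to periodic targets and to learning [7,8]. Without trained feedback, critical linear random dynamics have squared norm of order $t^{-1/2}$ [9,10], and specially designed critical reservoirs forget as a power law [11]. Stationary chaos can set in continuously [4,12] or discontinuously [13,14]. To our knowledge, it has not been asked whether the trained output stays decoupled from the slow bulk beyond linear order.

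In this Letter we answer that question in the mean field limit, for Gaussian weights, smooth nonlinearities and small pulses. The bulk acts on the output through one number, its variance $D(t)$. Because $t^{-1/2}$ is not integrable, terms quadratic in $D$ eventually matter at the edge, however small the pulse. We give a condition under which they enforce $D=O(1/t)$ and a condition under which they destabilize the target. The two conditions meet in one parameter regime and leave a gap in the other. We then show that odd sigmoids with one target realize both alternatives, depending on the bias.

***Model and training.*** The network is

$$\dot x=-x+W\phi(x)+w_{FB}(z+B),\qquad z=w_{out}^T\phi(x).\tag{1}$$

The entries of $W$ are i.i.d. $\mathcal N(0,g^2/N)$ with $g>0$. The feedback vector $w_{FB}$ and an input vector $w_{in}$ are independent standard Gaussian vectors. The constant $B$ is a bias, which is zero in [1]. The function $\phi$ is smooth and nonconstant, and each of its derivatives is bounded.

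The targets are $A_1,\dots,A_M$, with $A_m+B\ne0$. With $G$ a standard Gaussian variable, we assume that there are variances $q_m$ such that

$$q_m=(A_m+B)^2+g^2\,\mathbb E\,\phi(\sqrt{q_m}G)^2,\qquad \rho_m^2:=g^2\,\mathbb E\,\phi'(\sqrt{q_m}G)^2\le1.\tag{2}$$

Clamping $z=A_m$ defines a state $\bar x_m$ with rates $\bar r_m=\phi(\bar x_m)$. The readout is the vector of least norm that maps each $\bar r_m$ to $A_m$.

We write the mean field theory as an ODE. Let $\mathcal H$ be a separable, infinite dimensional Hilbert space of centered jointly Gaussian variables. Let $L^2$ be the space of their square integrable functions, with $\langle f,f'\rangle=\mathbb E ff'$. Choose orthonormal $w_{FB},w_{in},w_0\in\mathcal H$, and a linear isometry $U:L^2\to\mathcal H$ whose range is orthogonal to all three. Then $gU$ plays the role of $W$, and (1) becomes

$$\dot x=-x+T\phi(x)+Bw_{FB},\qquad Tf=gUf+\langle w_{out},f\rangle w_{FB},\qquad z=\langle w_{out},\phi(x)\rangle.\tag{3}$$

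This is a globally Lipschitz ODE in $\mathcal H$. Its targets satisfy $\bar x_m=gU\bar r_m+(A_m+B)w_{FB}$. We assume that the $\bar r_m$ are linearly independent, which is automatic for $M=1$. The readout lies in their span.

Section S1 of the Supplemental Material constructs the $\bar x_m$ and derives (3) from (1). All results below concern (3), so $N\to\infty$ is taken before $t\to\infty$.

***Nonlinear dynamics near a target.*** Fix one target and drop its index. From now on $\phi,\phi',\phi'',\dots$ without an argument are evaluated at $\bar x$. Let $\Pi$ be the orthogonal projection onto the span of the $\bar r_m$, and put

$$\mathcal S=\mathrm{span}(\bar x_1,\dots,\bar x_M,Bw_{FB}),\qquad x=\bar x+\delta+\xi,\qquad D=\|\xi\|^2,$$

where $\delta\in\mathcal S$ and $\xi\in\mathcal S^\perp\subset\mathcal H$.

A *pulse* is an initial condition $x(0)=\bar x+\varepsilon v$, with $\varepsilon\ne0$ and a fixed $v\in\mathrm{span}(w_{FB},w_{in})\setminus\mathcal S$. The choice $v=w_{in}$ is always allowed. So is $v=w_{FB}$ when $B=0$, because the $U\bar r_m$ are linearly independent.

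We have $T\bar r_m=\bar x_m-Bw_{FB}\in\mathcal S$. If $\Pi f=0$, then $Tf=gUf\perp\mathcal S$. Hence

$$\dot\delta=-\delta+T\Pi(\phi(x)-\phi),\qquad \dot\xi=-\xi+gU(1-\Pi)\phi(x).\tag{4}$$

Orthogonal Gaussian variables are independent, so $\Pi\phi(x)$ depends on $\xi$ only through $D$. The same is then true of $\dot\delta$ and $z$. Linearization discards $D$ and leaves

$$\dot\delta=L\delta,\qquad L\delta=-\delta+T\Pi(\phi'\delta).\tag{5}$$

For $B=0$ this is the ODE of order $M$ found in [1]. We call $L$ *stable* if its eigenvalues have negative real parts, and denote the largest real part by $-1/\tau_{out}$. The internal time constant is $\tau_{net}=1/(1-\rho)$.

The bulk can be written as a feedforward chain, in the spirit of the hidden chains of linear networks [15]. Define an isometry of $\mathcal S^\perp$ into itself by $Vf=U(\phi'f)/\|\phi'\|$. Call a vector of $\mathcal S^\perp$ *fresh* if it is orthogonal to the range of $V$. For $f\in\mathcal S^\perp$, Gaussian integration by parts gives $\langle\phi(x),\phi'f\rangle=\langle\xi,f\rangle\langle\phi'(x),\phi'\rangle$. Therefore, exactly,

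$$\dot\xi=-\xi+\gamma V\xi+n,\qquad \gamma=g\,\frac{\langle\phi'(x),\phi'\rangle}{\|\phi'\|},\tag{6}$$

where $n(t)$ is fresh. For fresh $f,f'$ and $j\neq k$, the vectors $V^jf$ and $V^kf'$ are orthogonal. With $I_0$ the modified Bessel function, this gives

$$\langle e^{\alpha V}f,e^{\alpha'V}f'\rangle=I_0\big(2\sqrt{\alpha\alpha'}\big)\langle f,f'\rangle.\tag{7}$$

Putting $\Gamma(t)=\int_0^t\gamma$, we obtain

$$\xi(t)=e^{-t+\Gamma(t)V}\xi(0)+\int_0^te^{-(t-s)+(\Gamma(t)-\Gamma(s))V}n(s)\,ds.\tag{8}$$

Both $v$ and $\mathcal S$ are orthogonal to the range of $U(1-\Pi)$. After a pulse, $\xi(0)$ is therefore nonzero, fresh, and orthogonal to every $n(s)$. The two terms in (8) are then orthogonal, and

$$D(t)\ge D(0)\,e^{-2t}I_0(2\Gamma(t))>0.\tag{9}$$

Finally we expand for small $R=\|\delta\|+D$. Taylor's formula and the Gaussian moments give

$$\mathbb E[\phi(x)\,|\,\mathcal S]=\phi+\phi'\delta+\tfrac12D\phi''+O(R^2)$$

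in $L^2$, and likewise for $\phi'(x)$. They also give $\phi(x)=\phi+\phi'(\delta+\xi)+\frac12\phi''\xi^2+O(R^{3/2})$. Consequently

$$\begin{aligned}
\dot\delta&=L\delta+\tfrac12D\,T\Pi\phi''+O(R^2),\\
z-A&=\langle w_{out},\phi'\delta+\tfrac12D\phi''\rangle+O(R^2),\\
\gamma&=\rho+g\|\phi'\|^{-1}\langle\phi',\phi''\delta+\tfrac12D\phi'''\rangle+O(R^2),\\
n&=gU\big[(1-\Pi)(\phi'\delta+\tfrac12D\phi'')+\tfrac12\phi''(\xi^2-D)\big]+O(R^{3/2}).
\end{aligned}\tag{10}$$

***Settling and stability of the output.*** By (10), a variance decaying at rate $\nu$ drives responses in $\delta$, in the rates and in the output. Per unit of $D$, these are

$$\chi_\nu=-\tfrac12(L+\nu)^{-1}T\Pi\phi'',\qquad \Delta_\nu=\phi'\chi_\nu+\tfrac12\phi'',\qquad \zeta_\nu=\langle w_{out},\Delta_\nu\rangle.\tag{11}$$

We omit the subscript when $\nu=0$.

**Theorem 1.** *Let $\rho<1$, let $L$ be stable, and suppose that $\nu=2/\tau_{net}<1/\tau_{out}$. After a sufficiently small pulse, as $t\to\infty$,*

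$$D(t)\sim\Theta\,t^{-1/2}e^{-2t/\tau_{net}},\qquad z(t)-A=(\zeta_\nu+o(1))D(t),$$

*where $\Theta>0$ is of order $\varepsilon^2$.*

Unless $\zeta_\nu=0$, the output thus inherits the time constant $\tau_{net}/2$ once this exceeds $\tau_{out}$. At the edge itself three coefficients enter:

$$a=g^2\|(1-\Pi)\Delta\|^2,\qquad b=\tfrac12g^2\|\phi''\|^2,\qquad c=-g^2\langle\phi',2\phi''\chi+\phi'''\rangle.\tag{12}$$

Here $c$ measures the loss of gain caused by the fluctuations. The coefficient $b$ measures their nonlinear regeneration, and $a$ measures what the shifted mean rates inject into the bulk. Set

$$p(y)=by^2-cy+a.$$

**Theorem 2.** *Let $\rho=1$ and let $L$ be stable.*

*(i) If $p(1)<0$, then $\bar x$ is asymptotically stable. After every sufficiently small pulse, $z(t)-A=\zeta D(t)+O(t^{-4/3})$ and*

$$\frac{4a}{c^2}\le\liminf_{t\to\infty}tD(t)\le\limsup_{t\to\infty}tD(t)\le\frac1{c-a-b}.\tag{13}$$

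*(ii) If $p>0$ on $[0,1]$, then $\bar x$ is unstable. There is $d>0$, independent of $\varepsilon$, such that every sufficiently small pulse gives $\sup_t\|x(t)-\bar x\|\ge d$. If $\zeta\ne0$, it also gives $\sup_t|z(t)-A|\ge d$.*

The proofs are in Sections S2–S4. For $a\ge b>0$, the hypothesis of (ii) is simply $c<a+b$, so the threshold $c=a+b$ is sharp. For $a<b$, the theorem leaves the range $2\sqrt{ab}\le c\le a+b$ undecided.

Linear theory cannot distinguish (i) from (ii). It sets $\gamma=1$ and makes $\delta$ and $n$ decay exponentially, so (7) and (8) give $D\asymp t^{-1/2}$ in both cases. The instability is analogous to Fujita's blow-up of small positive solutions of $\partial_tf=\partial_x^2f+f^2$ [16], although our proof does not use that result.

***Sigmoidal networks.*** Call $\phi$ an *odd sigmoid* if it is odd, nondecreasing, concave on $[0,\infty)$, and not linear. Examples are $\tanh$, $\mathrm{erf}$ and $\arctan$.

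**Theorem 3.** *Let $\phi$ be an odd sigmoid, $M=1$ and $A+B>0$.*

*(i) Let $B=0$. Then $L$ is stable, and $\zeta_\nu<0$ for $0\le\nu<1/\tau_{out}$. If $\rho=1$, then $a>0$ and $c>a+b$. After a small pulse at the edge, $A-z(t)$ is therefore eventually between two positive multiples of $1/t$ that do not depend on $\varepsilon$.*

*(ii) Fix $g$ and $A+B$ so that $\rho=1$. There is an open interval of negative $B$ on which $L$ is stable, $p>0$ on $[0,1]$, and $\zeta\ne0$.*

*Proof.* Divide $x,g,A,B$ by $\sqrt q$ and replace $\phi$ by $\phi(\sqrt q\,\cdot)$. This preserves all the claims and makes $\bar x$ a standard Gaussian. Let $\phi_k$, for odd $k$, be the coefficients of $\phi$ in the orthonormal Hermite basis. Define

$$\psi=\phi-\bar x\phi',\qquad h=-\psi-\phi''=\bar x\phi'-\phi''-\phi.$$

The coefficients of $h$ are $(k-1)\phi_k$. Put

$$\Psi=\|\psi\|^2,\quad P=\langle\phi,\psi\rangle,\quad H=\langle\phi,h\rangle,\quad \eta=H/P,\quad X=H/\Psi.$$

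Concavity and monotonicity give $0\le\psi\le\phi$ on the positive half line. Since $\phi$ is not linear, $H>0$ and $0<\Psi\le P<\|\phi\|^2$. Thus $0<\eta\le X$. Also $H=\|\phi'\|^2-\|\phi\|^2$, so the choice $g=1/\|\phi'\|$ is compatible with (2). The edge is therefore attained for every $q$.

(i) The space $\mathcal S$ is spanned by $\bar x$, and $L$ is multiplication by $\lambda_{out}=-P/\|\phi\|^2\in(-1,0)$, as in [1]. Since $\langle\phi,\phi''\rangle=-(P+H)$, we have

$$\chi_\nu=\kappa_\nu\bar x,\qquad \kappa_\nu=\frac{P+H}{2\|\phi\|^2(\lambda_{out}+\nu)}<0.$$

The identity $T\Pi\Delta_\nu=(1-\nu)\chi_\nu$ gives $\zeta_\nu=A(1-\nu)\kappa_\nu<0$.

Now let $\rho=1$. We have $2\kappa_0=-(1+\eta)$ and $(1-\Pi)\Delta=\frac12(\eta\psi-h)$. If this function vanished, then $\psi'=(1+\eta)\bar x\psi$ with $\psi(0)=0$, which forces $\psi\equiv0$. Hence $a>0$.

Integration by parts gives

$$\langle\phi',\phi'''\rangle=\langle\phi',\bar x\phi''\rangle-\|\phi''\|^2,\qquad -\langle\phi',\bar x\phi''\rangle=\langle\phi',\psi'\rangle=P+\langle h,\psi\rangle.$$

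Therefore

$$\frac a{g^2}=\tfrac14\|\eta\psi-h\|^2,\qquad \frac b{g^2}=\tfrac12\|\phi''\|^2,\qquad \frac c{g^2}=\|\phi''\|^2-H-\eta\langle h,\psi\rangle.$$

We also have $\|\phi''\|^2=\sum k(k-1)\phi_k^2=\|h\|^2+H$. Comparing with $\phi''=-\psi-h$ gives $2\langle h,\psi\rangle=H-\Psi$. It follows that

$$\frac{4(c-a-b)}{g^2\Psi}=Z+\eta(1-\eta-X),\qquad Z=\frac1\Psi\sum_k(k-1)(k-3)\phi_k^2\ge0.\tag{14}$$

It remains to bound $Z$ from below. The coefficients of $\psi$ are

$$\psi_k=-(k-1)\phi_k-\sqrt{(k+1)(k+2)}\,\phi_{k+2}.$$

Cauchy–Schwarz with the weights $k-1$ and $3$ yields

$$(k+1)\phi_{k+2}^2\le(k-1)\phi_k^2+\tfrac13\psi_k^2.$$

Summing from $k=1$ shows that $\beta_j:=2j\phi_{2j+1}^2/\Psi\le\frac13$ for all $j\ge1$. Since $X=\sum\beta_j$ and $Z=2\sum(j-1)\beta_j$,

$$X^2=\sum_j\beta_j^2+2\sum_{i<j}\beta_i\beta_j\le\tfrac13(X+Z).\tag{15}$$

If $X<\frac12$, then (14) is positive because $0<\eta\le X$. If $X\ge\frac12$, then (15) bounds it below by $3X^2-X+\eta(1-\eta-X)$. This expression is concave in $\eta$ and positive at both $\eta=0$ and $\eta=X$. Thus $c>a+b$.

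(ii) Put $J=A+B=\langle w_{FB},\bar x\rangle\in(0,1)$. Varying $B$ at fixed $J$ leaves $\bar x$ unchanged. For $B\ne0$, the operator $L+1$ has rank one, with range spanned by $\bar x-Bw_{FB}$. Since $\langle\phi,\phi'\delta\rangle=\langle\delta,\bar x\rangle\langle\phi,\bar x\phi'\rangle$, the eigenvalues of $L$ are $-1$ and

$$\lambda(B)=-1+\big(1-P/\|\phi\|^2\big)(1-BJ).$$

The latter increases to zero as $B$ decreases to some $B_*<0$. Meanwhile

$$\chi=\kappa(\bar x-Bw_{FB}),\qquad \kappa=\frac{P+H}{2\|\phi\|^2\lambda(B)}\to-\infty,\qquad \zeta=A\kappa\ne0.$$

The part of $\chi$ independent of $\bar x$ has variance $\kappa^2B^2(1-J^2)$. As $g\|\phi'\|=1$, this gives $a\ge\kappa^2B^2(1-J^2)$. On the other hand $c=O(|\kappa|)$. Hence $p\ge a-|c|>0$ on $[0,1]$ for $B$ slightly above $B_*$. ∎

Inputs that overlap with the feedback were already known to be able to destabilize an outlier eigenvalue [6]. Part (ii) shows that at the edge the target fails strictly before this happens.

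The large excursions are not confined to $\rho=1$. Lower $g$ at fixed $q$ and $B$, with $A$ determined by (2). The target varies continuously (Section S1), and so does the flow on bounded time intervals. Each small pulse in (ii) therefore still causes an output error of at least $d/2$ when $\rho<1$ is close enough to one, depending on the pulse.

In conclusion, the protection of the output from slow internal activity is a first order effect. For an odd sigmoid with one target and no bias, the error left by a small pulse has a diverging time constant near the edge, and is not integrable at the edge. With a bias, a stable output ODE does not guarantee a stable target. We have not determined the threshold inside the gap left by Theorem 2, whether $tD(t)$ converges, or how a finite $N$ cuts off these long times.

## Supplemental Material

Throughout, $K$ denotes a constant that may change from line to line. When $L$ is stable and $0<\omega<1/\tau_{out}$, we equip $\mathcal S$ with a Euclidean norm $|\cdot|$ in which $|e^{Lt}|\le e^{-\omega t}$. Differential inequalities for norms hold almost everywhere.

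### S1. The targets and the mean field limit

Following Bolthausen's iterative construction [17], put

$$x^0=\sqrt q\,w_0,\qquad x^{k+1}=gU\phi(x^k)+(A+B)w_{FB}.$$

Every iterate has variance $q$. Define $f(s)=(A+B)^2+g^2\mathbb E\,\phi(G_1)\phi(G_2)$, where $G_1,G_2$ are centered and jointly Gaussian, with variance $q$ and covariance $s$. Then $\langle x^k,x^{k+l}\rangle=f^{\circ k}(0)$ for all $l\ge1$.

By the Hermite expansion, $f$ is a power series with nonnegative coefficients. It satisfies $f(0)>0$, $f(q)=q$ and $f'(q)=\rho^2\le1$. Hence $f(s)>s$ on $[0,q)$, and $f^{\circ k}(0)\uparrow q$. The iterates are thus Cauchy, and their limit is $\bar x$.

At fixed $q$, with $A+B>0$ determined by (2), lowering $g$ increases $f$ on $[0,q]$. The convergence is therefore uniform in $g$ up to the edge, and $\bar x$ is continuous in $g$.

To pass from (1) to (3) we use the following case of the Master Theorem of [18].

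> Start from finitely many standard Gaussian vectors, independent of each other and of $W$. Form finitely many further vectors $Wf_j$, where each $f_j$ is a coordinatewise Lipschitz function of earlier vectors. As $N\to\infty$, empirical averages of polynomially bounded continuous functions of these vectors converge almost surely to expectations over centered jointly Gaussian variables. The variables representing the $Wf_j$ are independent of the initial ones and have covariances $g^2\mathbb Ef_if_j$.

This is exactly the law obtained by replacing $W$ with $gU$.

Train the finite network on the $k$th iterates above, with $W$ in place of $gU$, and start from the chosen iterate plus the pulse. For large $k$ the limiting Gram matrix of the training rates is invertible. Apply the theorem to an Euler scheme for (1). The outputs in the scheme can be replaced successively by their deterministic limits, since $\phi$ is Lipschitz and $\|W\|\le3g$ with probability tending to one. The same bounds make the Euler error small uniformly in $N$, in the norm $N^{-1/2}\|\cdot\|_2$, on bounded time intervals.

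Finally, solutions of (3) depend continuously on the initial state and on the readout. So for each $t$ the output of (1) converges in probability to that of (3), as $N\to\infty$ and then $k\to\infty$.

### S2. Proof of Theorem 1

Choose $\omega>\nu$. For small $R$, equations (6) and (10) give

$$\frac d{dt}\|\xi\|\le-\frac\nu2\|\xi\|+K(|\delta|+D),\qquad \frac d{dt}|\delta|\le-\omega|\delta|+K(D+|\delta|^2).$$

For large $K'$, the quantity $E=\|\xi\|+K'|\delta|$ then obeys $\dot E\le-\nu E/2+KE^2$. Hence $E=O(|\varepsilon|e^{-\nu t/2})$ for small $\varepsilon$. Inserting this into the second inequality shows that $R$, $\|n\|$ and $|\gamma-\rho|$ are all $O(|\varepsilon|e^{-\nu t})$. In particular, $\Gamma(t)-\rho t$ has a limit $\Gamma_\infty=O(|\varepsilon|)$.

Expand $\|\xi(t)\|^2$ using (7) and (8). The resulting kernel contains the factor

$$e^{-\alpha-\alpha'}I_0\big(2\sqrt{\alpha\alpha'}\big),\qquad \alpha=\Gamma(t)-\Gamma(s),\quad \alpha'=\Gamma(t)-\Gamma(s').$$

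For fixed $s,s'$ this factor is asymptotic to $(4\pi\rho t)^{-1/2}$. By Cauchy–Schwarz it is at most

$$K(1+\alpha)^{-1/4}(1+\alpha')^{-1/4}\le Kt^{-1/2}(1+s)^{1/4}(1+s')^{1/4}.$$

Dominated convergence gives

$$\sqrt{4\pi\rho t}\;e^{\nu t}D(t)\longrightarrow e^{2\Gamma_\infty}\Big(D(0)+\Big\|\int_0^\infty e^{s-\Gamma(s)}n(s)\,ds\Big\|^2\Big).$$

This limit is positive and of order $\varepsilon^2$.

It follows that $D(t-s)/D(t)\to e^{\nu s}$, with the upper bound $K(1+s)^{1/2}e^{\nu s}$. Apply variation of constants to the first line of (10). Since $\omega>\nu$, the initial value and the remainder contribute $o(D(t))$, and

$$\frac{\delta(t)}{D(t)}\to\frac12\int_0^\infty e^{(L+\nu)s}\,T\Pi\phi''\,ds=\chi_\nu.$$

The second line of (10) now gives the output. ∎

### S3. Proof of Theorem 2(i)

Let $\rho=1$, and put $u=\delta-\chi D$ and $Q=\|\xi-V\xi\|^2$. Equations (10) become

$$\begin{aligned}
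\dot u&=Lu-\chi\dot D+O(R^2),\\
z-A&=\zeta D+O(|u|+D^2),\\
\gamma&=1-\tfrac12cD+O(|u|+D^2),\\
n&=n^0+O(|u|+D^{3/2}),
\end{aligned}\tag{16}$$

where $n^0=gU\big[D(1-\Pi)\Delta+\frac12\phi''(\xi^2-D)\big]$. Write $C(s,s')=\langle\xi(s),\xi(s')\rangle$. Independence of $\xi$ and $\mathcal S$, together with Wick's formula, gives

$$\langle n^0(s),n^0(s')\rangle=aD(s)D(s')+bC(s,s')^2.\tag{17}$$

Since $n$ is fresh, (6) implies

$$\dot D=2(\gamma-1)D-\gamma Q+2\langle\xi-V\xi,n\rangle.\tag{18}$$

In particular,

$$|\dot D|\le K(Q+R^2),\qquad \frac d{dt}|u|\le-\omega|u|+K(Q+D^2+|u|^2).\tag{19}$$

The next lemma holds for either sign of $p(1)$.

**Lemma 1.** *For every $\sigma>0$ there are $\theta,\omega',r_0>0$ such that $F=D+\theta|u|$ satisfies*

$$\dot F\le(p(1)+\sigma)D^2-\omega'(Q+|u|)\qquad\text{whenever }F\le r_0.$$

*Proof.* For $0<\sigma'<1$, bound the last term of (18) by $(1-\sigma')Q+\|n\|^2/(1-\sigma')$. By (16) and (17), as $R\to0$,

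$$\dot D\le\Big(\frac{a+b}{1-\sigma'}-c\Big)D^2-\frac{\sigma'}2Q+o(D^2+|u|).$$

Add $\theta$ times the second inequality of (19). Then choose $\sigma'$, $\theta$ and $r_0$ small, in that order. ∎

*Upper bound.* Let $\Lambda=-p(1)>0$ and $\sigma<\Lambda$. Since $F^2-D^2\le2\theta F|u|$, for small $F$ we have

$$\dot F\le-(\Lambda-\sigma)F^2-\tfrac12\omega'(Q+|u|).$$

This proves asymptotic stability, $R=O(1/t)$ and $\int_0^\infty|u|<\infty$. Once $R\to0$ is known, the inequality applies at late times for every $\sigma$. Hence $\limsup tD\le1/\Lambda$.

*Lower bound.* We may assume $a>0$. By (16), $\gamma-1+cD/2$ is integrable. If $D$ were integrable, then $\Gamma(t)=t+O(1)$, and (9) would bound $D$ below by a multiple of $(1+t)^{-1/2}$. This contradiction shows that $\int_0^\infty D=\infty$. Since $c>0$, the factor $\exp\int_s^t(\gamma-1)$ is bounded uniformly in $s\le t$, and tends to zero for fixed $s$.

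The vector $n_*=gU(1-\Pi)\Delta/\sqrt a$ is fresh, has unit norm, and is orthogonal to $\xi(0)$. By (8), the coordinates $\xi_k=\langle\xi,V^kn_*\rangle$ are

$$\xi_k(t)=\int_0^te^{-(t-s)}\frac{(\Gamma(t)-\Gamma(s))^k}{k!}\langle n(s),n_*\rangle\,ds.\tag{20}$$

Their sum $S$ obeys $\dot S=(\gamma-1)S+\langle n,n_*\rangle$. Moreover $\langle n,n_*\rangle-\sqrt aD$ is integrable by (16). Thus $\tilde S=S-2\sqrt a/c$ solves $d\tilde S/dt=(\gamma-1)\tilde S$ up to an integrable forcing. Dominated convergence gives $S\to2\sqrt a/c$.

Up to a bounded factor, the weights in (20) are Poisson probabilities with mean at most $t+K$. So $\sum_{k>(1+\sigma)t}|\xi_k|\to0$ for every $\sigma>0$. Bessel's inequality and Cauchy–Schwarz now give

$$D(t)\ge\sum_{k\le(1+\sigma)t}\xi_k^2\ge\frac{(2\sqrt a/c+o(1))^2}{(1+\sigma)t+1}.$$

This proves (13).

*The output.* Take $\ell=t^{1/3}$. Since $\|e^{s(V-1)}\|\le1$ and $(\gamma-1)V\xi+n=O(1/t)$,

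$$\xi(t)=e^{\ell(V-1)}\xi(t-\ell)+O(\ell/t).$$

If $\pi_k$ are the Poisson probabilities with mean $\ell$, then

$$\|(1-V)e^{\ell(V-1)}\|\le\sum_k|\pi_k-\pi_{k-1}|=2\max_k\pi_k\le K\ell^{-1/2}.$$

Hence $Q=O(t^{-4/3})$. Equation (19) gives $|u|=O(t^{-4/3})$, and (16) completes the proof. ∎

### S4. Proof of Theorem 2(ii)

Let $p_0=\min_{[0,1]}p>0$. Fix $F$ by taking $\sigma=1$ in Lemma 1, so that

$$\dot F\le KD^2-\omega'(Q+|u|)\qquad(F\le r_0).\tag{21}$$

Below, $\sigma\in(0,\frac14)$ is a new parameter, and the constants $K,K_1,K_2$ do not depend on it. The main step shows that bulk activity builds up a slowly varying component that it cannot shed.

**Lemma 2.** *There is $r_1(\sigma)>0$ with the following property. If $r\le r_1(\sigma)$ and $\sigma r\le F\le r$ on $[t_1,t_2]$, then*

$$I:=\int_{t_1}^{t_2}F^2\,dt\le K_1F(t_2),\qquad K_1=6/p_0.$$

*Proof.* Put $\ell=r^{-3/4}$. Since $\dot F\le KF^2$, for small $r$ we have $F\le2F(t_2)$ on $[t_2,t_2+\ell]$. Integrating (21) and using (19), we find

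$$\int_{t_1}^{t_2+\ell}\big(Q+|u|+|\dot D|\big)\,dt\le K(I+r).\tag{22}$$

Also $t_2-t_1\le I/(\sigma r)^2$.

Let a hat denote the average over $[t,t+\ell]$, and put $\mu(t)=\|\hat\xi(t)\|^2$. Averaging (6) gives $\hat\xi+d\hat\xi/dt=V\widehat{\gamma\xi}+\hat n$. The two terms on the right are orthogonal, so taking squared norms yields

$$\dot\mu=-\Big\|\frac{d\hat\xi}{dt}\Big\|^2+\frac1{\ell^2}\iint_{[t,t+\ell]^2}\big[(\gamma(s)\gamma(s')-1)C(s,s')+\langle n(s),n(s')\rangle\big]\,ds\,ds'.$$

For $t\in[t_1,t_2]$ the first term is at least $-8r/\ell^2=-8r^{5/2}$. By (16) and (17), the integrand equals

$$bC^2-\tfrac12c\,(D(s)+D(s'))\,C+aD(s)D(s')+O\big(r|u(s)|+r|u(s')|+r^{5/2}\big).$$

Replace $D(s)$ and $D(s')$ by $D_+=\max_{[t,t+\ell]}D$. The error is at most $Kr\int_t^{t+\ell}|\dot D|$.

The double average of $C$ is $\mu\in[0,D_+]$, and that of $C^2$ is at least $\mu^2$. The main terms therefore contribute at least

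$$D_+^2\,p(\mu/D_+)\ge p_0D(t)^2\ge p_0F(t)^2-Kr|u(t)|.$$

Integrate over $[t_1,t_2]$. Using (22), the bound on $t_2-t_1$, and $\mu(t_2)\le2F(t_2)$, we obtain

$$p_0I\le2F(t_2)+Kr^{1/4}(I+r)+K\sigma^{-2}r^{1/2}I.$$

For $r$ small in terms of $\sigma$, the last two terms total at most $p_0I/2+\sigma r$. Since $\sigma r\le F(t_2)$, the lemma follows. ∎

The lemma has two consequences. First, $F$ cannot stay in the band $[\sigma r,r]$ forever. Second, if it reaches the bottom of the band at $t_2$, then

$$\int_{t_1}^{t_2}D\,dt\le\frac I{\sigma r}\le K_1.\tag{23}$$

Suppose now that, after some pulse, $F\le r_1(\sigma)/2$ for all $t\ge0$. By (9), $F>0$. We derive a contradiction when $\sigma$ is small.

*Step 1: $F$ never doubles.* Let $\mathcal T$ be the set of times $t$ such that $F(s)\le F(t)/2$ for some $s<t$. Suppose it is nonempty, and put $r=\sup_{\mathcal T}F$. Choose $t_*\in\mathcal T$ with $F(t_*)>r/2$. Let $t_1$ be the last time before $t_*$ at which $F=F(t_*)/2$.

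Any time after $t_1$ at which $F\ge F(t_*)$ belongs to $\mathcal T$. Hence $F\le r$ on $[t_1,\infty)$. So there is a first time $t_2>t_1$ at which $F=\sigma r$, and $t_2>t_*$ because $\sigma<\frac14$. By (21) and Lemma 2,

$$\frac r4<F(t_*)-F(t_1)\le K\int_{t_1}^{t_2}F^2\,dt\le KK_1\sigma r.$$

This is false for small $\sigma$. Thus $F(t)<2F(s)$ whenever $t>s$.

*Step 2: $F$ decays too fast for (9).* Put $Y(t)=\int_0^tD$ and $s_0=0$. Let $s_{j+1}$ be the first time after $s_j$ at which $F=2\sigma F(s_j)$. Apply Step 1 and (23) with $r=2F(s_j)$. They show that $s_{j+1}$ is finite and that $Y(s_{j+1})-Y(s_j)\le K_1$. Since $F$ is positive and continuous, $s_j\to\infty$.

On $[s_j,s_{j+1}]$ we have $Y\le(j+1)K_1$ and $D\le2(2\sigma)^jF(0)$. Therefore

$$\dot Y\le\mathrm{const}\cdot e^{-\beta Y},\qquad \beta=\frac1{K_1}\log\frac1{2\sigma},$$

which gives

$$Y(t)\le\beta^{-1}\log(1+t)+\mathrm{const}.\tag{24}$$

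On the other hand, (21) gives $\int_0^t|u|\le K(1+Y)$. By (16), $\Gamma(t)\ge t-K(1+Y)$, and also $0\le\Gamma(t)\le2t$. Equation (9) and the asymptotics of $I_0$ then give

$$\dot Y\ge\mathrm{const}\cdot(1+t)^{-1/2}e^{-K_2Y},$$

with a positive constant. Choose $\sigma$ so small that $\beta\ge4K_2$. Then (24) implies $\dot Y\ge\mathrm{const}\cdot(1+t)^{-3/4}$. Thus $Y$ grows at least as $t^{1/4}$, contradicting (24).

*Conclusion.* Our choice of $\sigma$ did not depend on the pulse. So there is a fixed $r_2>0$, which we may decrease at will, such that $F$ exceeds $r_2$ after every pulse. This proves the claim about $\|x-\bar x\|$.

If the pulse is so small that $F(0)<r_2/2$, there is a time at which $r_2/2\le F\le r_2$, $\dot F>0$, and (21) holds. At that time $|u|\le KD^2$, and hence $D\ge r_2/4$ if $r_2$ is small. By (16), $z-A=\zeta D+O(D^2)$. If $\zeta\ne0$, a further decrease of $r_2$ gives $|z-A|\ge|\zeta|r_2/8$. ∎
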